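# Optimal Oracle Complexity of Affine Equality Constrained Composite Optimization Without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated linearized ADMM of Ouyang, Chen, Lan and Pasiliao controls a primal residual $\varepsilon$ and a feasibility residual $\delta$. Its penalty parameter trades one for the other, on terms set by the norm of a Lagrange multiplier. We show that this trade-off disappears once a bound $D$ on the distance to a primal solution is known. An $(\varepsilon,\delta)$-solution can then be found with $O(D\sqrt{L_G/\varepsilon})$ gradients of the smooth component and $O(\|K\|D/\delta)$ products with the constraint operator $K$. Both counts are optimal. Neither contains a logarithmic factor or depends on a multiplier, and no multiplier needs to exist. If the objective is known explicitly, one may take $\varepsilon=0$. The method makes its trial points orthogonal in two senses and averages those below the median objective value. Two lower bounds show that the multiplier cannot be avoided if the method must adapt to the true distance, or if proximal steps are counted.

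## 1. Introduction

Let $\mathcal X$, $\mathcal W$ and $\mathcal Y$ be finite dimensional Euclidean spaces. We study the affine equality constrained composite optimization (AECCO) problem of Ouyang, Chen, Lan and Pasiliao [13],

$$f^*:=\min_{x\in X,\ w\in\mathcal W}\ G(x)+F(w)\quad\text{s.t.}\quad Bw-Kx=b. \tag{1.1}$$

Here $X\subseteq\mathcal X$ is closed and convex, $K$ and $B$ are linear maps into $\mathcal Y$, and $F$ is proper, closed and convex. The function $G$ is convex and differentiable, and for a known $L_G>0$,

$$G(x')\le G(x)+\langle\nabla G(x),x'-x\rangle+\tfrac{L_G}{2}\|x'-x\|^2,\qquad x,x'\in X. \tag{1.2}$$

To ensure that subproblems have solutions, we assume that the sets $\{w:F(w)\le a,\ \|Bw\|\le a\}$ are bounded. This holds if $B$ is injective or $F$ is coercive.

For $B=I$ and $b=0$, problem (1.1) is the minimization of $G(x)+F(Kx)$ over $X$, as in total variation reconstruction and the overlapping group lasso. Taking $F$ to be an indicator function gives conic constraints.

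### 1.1. Notation and the oracle model

We place the origin at the starting point, so $0\in X$. We assume that (1.1) has a solution $(w^*,x^*)$, and that we know positive numbers

$$D\ge D_{x^*}:=\|x^*\|,\qquad M\ge\|K\|.$$

For compact $X$, its diameter can serve as $D$. A *multiplier* is a vector $y^*$ such that

$$G(x)+F(w)-f^*\ge\langle y^*,Bw-Kx-b\rangle\qquad\text{for all }x\in X,\ w\in\mathcal W. \tag{1.3}$$

When one exists we write $D_{y^*}=\|y^*\|$. This norm can be arbitrarily large for fixed $L_G$, $M$ and $D$. A multiplier can also fail to exist, for example when the constraint is a line tangent to a disc $X$.

**Definition 1.1** ([13]). A pair $(w,x)\in\mathcal W\times X$ is an *$(\varepsilon,\delta)$-solution* if its primal residual $G(x)+F(w)-f^*$ is at most $\varepsilon$ and its feasibility residual $\|Bw-Kx-b\|$ is at most $\delta$.

We count two operations separately. A *gradient call* returns $G(x)$ and $\nabla G(x)$. A *product* returns $Kx$ or $K^*y$, and a *product pair* is one product of each kind. As in Ouyang and Xu [14], the remaining data $X,F,B,b$ are known to the method, and computations with them are not counted. Section 3.2 examines this convention.

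### 1.2. The trade-off in accelerated ADMM

Assume that a multiplier exists. Apply the preconditioned accelerated ADMM (AADMM) of [13, Section 2.4] after multiplying the constraint by $\sqrt\rho$. After $N$ iterations its residuals are

$$\varepsilon=O\!\left(\frac{L_GD_{x^*}^2}{N^2}+\frac{\rho M^2D_{x^*}^2}{N}\right),\qquad
\delta=O\!\left(\frac{\sqrt{L_G/\rho}\,D_{x^*}}{N^{3/2}}+\frac{MD_{x^*}}{N}+\frac{D_{y^*}}{\rho N}\right). \tag{1.4}$$

The authors of [13] note, in their discussion of the unaccelerated method, that the penalty parameter moves the two bounds in opposite directions. Put

$$N_G=1+D\sqrt{L_G/\varepsilon},\qquad N_K=1+MD/\delta .$$

The best $\rho$ in (1.4) gives an $(\varepsilon,\delta)$-solution in $O\big(N_G+N_K(1+\sqrt{D_{y^*}\delta/\varepsilon})\big)$ iterations.

Minimizing $G$ with no constraint takes on the order of $N_G$ gradient calls. Solving a linear system with no objective takes on the order of $N_K$ products [10]. Since Definition 1.1 bounds the objective only from above, nothing in it obviously requires more. We therefore ask:

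> Does the trade-off in (1.4) belong to the problem, or can each residual be reduced at the cost it would have if the other were absent?

### 1.3. Earlier work

The lower bound of [14] contains a term of order $\|K\|D_{x^*}D_{y^*}/N$. It concerns the absolute value of the primal residual, so it does not settle the question. The upper bounds that we know fall into three groups.

1) *Penalty, primal-dual and cutting plane methods.* Without multipliers, Necoara, Patrascu and Glineur [9] obtain complexity $O(\varepsilon^{-3/2})$ for $\delta=\varepsilon$, and Malitsky [8] proves convergence results for the primal-dual method. Applied to the squared residual, the method of Cao et al. [2] needs $O(\varepsilon^{-1/2}+\delta^{-2})$ iterations.

2) *Level-set methods.* These search for $f^*$ and solve a new problem for each trial value [1]. The closest results to ours are those of Wang, Shi and Jiang [15] and of Zhang, Chen, Xu and Zhang [17]. For smooth objectives, [17] gives $O((N_G+N_K)\log(\Delta/\varepsilon))$ iterations, where $\Delta$ is the length of the initial search interval. For function constraints, Deng, Lan and Lin [4] avoid such a factor when $f^*$ is known. Otherwise their bound carries the smaller of $\log(1/\varepsilon)$ and a function of the multiplier norm.

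3) *Sliding methods.* Lan [6] and Lan and Ouyang [7] separate the number of gradient calls from the number of products. Their bounds depend on the size of the dual domain, which for (1.1) plays the role of $D_{y^*}$.

### 1.4. Contribution of the paper

First, we answer the question when $D$ is known. For all integers $k,n\ge1$, our method uses $10k$ gradient calls and $14n$ product pairs, and returns a point with

$$G(x)+F(w)-f^*\le\frac{8L_GD^2}{k^2},\qquad \|Bw-Kx-b\|\le\frac{8MD}{n}. \tag{1.5}$$

The complexity of an $(\varepsilon,\delta)$-solution is thus $\Theta(N_G)$ gradient calls and $\Theta(N_K)$ products, attained simultaneously. If $G$ is also known explicitly, $O(N_K)$ products give a $(0,\delta)$-solution.

**Table 1.** Cost of an $(\varepsilon,\delta)$-solution, up to absolute constants.

| Method | Gradient calls | Products |
|---|---|---|
| AADMM [13], best $\rho$ | $N_G+N_K(1+\sqrt{D_{y^*}\delta/\varepsilon})$ | the same |
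| Bisection on $f^*$ [17], smooth objective | $(N_G+N_K)\log(\Delta/\varepsilon)$ | the same |
| Corollary 2.7 | $N_G$ | $N_K$ |
| Lower bound | $N_G$ | $N_K$ |

Second, we show that both resources used by the method are needed. If the primal bound must scale with the true distance $D_{x^*}$, as in (1.4), then the term $D_{y^*}/(\rho N)$ of AADMM cannot be improved. If $F$ is accessible only through proximal steps, then at least of order $\log\log D_{y^*}$ such steps are needed, even for constant accuracy.

Several ingredients are classical. Mutually orthogonal residuals go back to conjugate gradient methods such as Craig's [3]. We count unsuccessful steps by their correlation with the solution, as in Novikoff's perceptron bound [12]. Keeping a partial model of the operator across subproblems is also central to [5]. Our inner procedure uses Nesterov's acceleration [11] in the form of [13], with two update frequencies as in [6, 7]. The new step is a selection rule that produces a point with value at most $f^*$ without searching for $f^*$.

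## 2. A median selection framework

We work with the model problem

$$f^*=\min\{f(u):=G(u)+h(u)\ :\ Au=c\}, \tag{2.1}$$

which has a solution $u^*$ with $\|u^*\|\le R$ for a known $R>0$. The function $h$ is proper, closed, convex and known. The function $G$ is convex and satisfies (1.2) on a convex set containing $0$ and $\operatorname{dom}h$. Adding an indicator function to $h$, we may assume that $\operatorname{dom}h$ lies in the ball of radius $R$. Section 2.4 reduces (1.1) to this form.

A *state* is a pair of subspaces $(U,V)$ with $c\in V$ and $AU\subseteq V$. It is stored together with a spanning set of $V$ and the image of that set under $A^*$. Let $Q_U$ be the orthogonal projection onto $U^\perp$, and put

$$S(V):=\{u:\ Au-c\perp V\}.$$

This affine set contains $u^*$. It is known explicitly, since its equations are $\langle A^*v,u\rangle=\langle v,c\rangle$ for the stored vectors $v$.

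To *absorb* a vector $u$ means to replace $(U,V)$ by $(U+\mathbb Ru,\ V+\mathbb RAu)$. The result is again a state, and the cost is one product pair.

The framework collects *records*. A record consists of an integer weight $m\ge1$, a value $\varphi$, a direction $d$ and, if $\varphi<\infty$, a point $u$.

> **Algorithm 1. Median selection.**
>
> Choose an integer $n\ge1$ and a radius $\eta\ge R/\sqrt n$. Set $U=\{0\}$ and $V=\operatorname{span}\{c\}$.
>
> While the stored records have total weight less than $2n$, perform the following *pass*.
>
> 1. Let $p$ be the point of least norm in the closure of $Q_U(S(V)\cap\operatorname{dom}h)$.
> 2. If $\|p\|\ge\eta$, store a *null record* with $m=1$, $\varphi=+\infty$ and $d=p$, and absorb $p$.
> 3. If $\|p\|<\eta$, obtain a record $(m,\varphi,d,u)$ from a rule specified below, store it, and absorb $u$ and $d$.
>
> Sort the records by increasing value and take the shortest initial segment of total weight at least $n$. Output the weighted average $\bar u$ of its points.

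### 2.1. Main estimates

**Lemma 2.1.** *If $(U,V)$ is a state and $u\in S(V)$, then $\|Au-c\|\le\|A\|\,\|Q_Uu\|$.*

*Proof.* Let $r=Au-c$. We have $r\perp V$ and $r-AQ_Uu=A(u-Q_Uu)-c\in V$. Hence $\|r\|^2=\langle r,AQ_Uu\rangle\le\|r\|\,\|A\|\,\|Q_Uu\|$. ∎

The next definition states what is required of the rule in step 3.

**Definition 2.2.** A record $(m,\varphi,d,u)$ is *$\gamma$-admissible* for the state $(U,V)$ if

$$u\in S(V),\qquad d\perp U,\qquad f(u)\le\varphi,\qquad \|Au-c\|\le\gamma/\sqrt m, \tag{2.2}$$

and

$$\varphi>f^*\quad\Longrightarrow\quad d\ne0\ \text{ and }\ \langle d,u^*\rangle\ge R\sqrt{m/n}\,\|d\|. \tag{2.3}$$

Thus a record whose value is too high must reveal a new direction along which $u^*$ is large. The method cannot tell which records these are, but their total weight is limited.

**Lemma 2.3.** *If every record obtained in step 3 is $\gamma$-admissible for the current state, then the output of Algorithm 1 is well defined and satisfies*

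$$f(\bar u)\le f^*,\qquad\|A\bar u-c\|\le\gamma/\sqrt n.$$

*Proof.* Null records also satisfy $d\perp U$ and (2.3). Indeed, $Q_Uu^*$ lies in the closed convex set whose point of least norm is $p$, so

$$\langle p,u^*\rangle=\langle p,Q_Uu^*\rangle\ge\|p\|^2\ge R\|p\|/\sqrt n.$$

Index the records by $s$. Each direction $d_s$ is orthogonal to $U$ before its pass and belongs to $U$ afterwards. Hence the directions are pairwise orthogonal. The same argument with $V$ shows that the residuals $Au_s-c$ are pairwise orthogonal.

By Bessel's inequality and (2.3),

$$R^2\ge\sum_{s:\,\varphi_s>f^*}\frac{\langle d_s,u^*\rangle^2}{\|d_s\|^2}\ge\frac{R^2}{n}\sum_{s:\,\varphi_s>f^*}m_s .$$

The records with value above $f^*$ therefore have total weight at most $n$. The others have total weight at least $n$ and come first in the sorted list. Thus every selected record has $f(u_s)\le\varphi_s\le f^*$, and convexity gives $f(\bar u)\le f^*$.

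Finally, with sums taken over the selected records, orthogonality gives

$$\|A\bar u-c\|^2=\frac{\sum_s m_s^2\|Au_s-c\|^2}{(\sum_s m_s)^2}\le\frac{\gamma^2}{\sum_s m_s}\le\frac{\gamma^2}{n}.\qquad∎$$

### 2.2. Convergence results for an explicit objective

Suppose first that $G=0$, so that the whole objective is known. We use the rule

$$u\in\operatorname*{argmin}\{h(u'):\ u'\in S(V),\ \|Q_Uu'\|\le\eta\},\qquad m=1,\quad\varphi=h(u),\quad d=Q_Uu. \tag{2.4}$$

The minimum is finite because $\|p\|<\eta$. It is attained because $h$ is closed and has bounded domain.

**Theorem 2.4.** *Let $G=0$. With $\eta=R/\sqrt n$ and rule (2.4), Algorithm 1 uses at most $2n$ product pairs and returns $\bar u$ with*

$$h(\bar u)\le f^*,\qquad\|A\bar u-c\|\le\frac{\|A\|R}{n}.$$

*Proof.* By Lemma 2.1, condition (2.2) holds with $\gamma=\|A\|\eta$.

Suppose that $h(u)>f^*$. For $0<s\le1$, the point $u+s(u^*-u)$ lies in $S(V)$ and has smaller objective value than $u$. It must therefore violate the norm constraint in (2.4):

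$$\|d+s(Q_Uu^*-d)\|>\eta\ge\|d\|.$$

Letting $s\downarrow0$ gives $\|d\|=\eta$ and $\langle d,Q_Uu^*-d\rangle\ge0$. Hence $\langle d,u^*\rangle\ge\eta\|d\|$, which is (2.3). Lemma 2.3 now gives both bounds.

Absorbing $u$ also absorbs $d$, so each of the $2n$ passes costs one pair. The last absorption can be omitted, which pays for the initial product $A^*c$. ∎

The bound uses no Lipschitz constant of $h$, no bound on its values and no constraint qualification. The method does not need to know $\|A\|$.

### 2.3. An accelerated inner procedure

When $G$ is available only through gradient calls, we cannot solve (2.4). We replace it by short accelerated runs that penalize $\|Q_Uu\|^2$.

A run has two clocks on the interval $(0,1]$, one for gradients and one for products. Given integers $\kappa,\nu\ge1$, put $\omega_i=i(i+1)/2$, $\alpha_i=2/(i+1)$, and

$$I_i=\Big(\frac{\omega_{i-1}}{\omega_\kappa},\frac{\omega_i}{\omega_\kappa}\Big]\quad(1\le i\le\kappa),\qquad J_t=\Big(\frac{t-1}{\nu},\frac t\nu\Big]\quad(1\le t\le\nu).$$

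The run constructs a step function $u(\cdot)$ on $(0,1]$.

> **Procedure 1. A run from the state $(U,V)$ with parameters $(\kappa,\nu,\beta)$.**
>
> Set $z_0=u_0^{ag}=0$, and let $(U_1,V_1)$ be a temporary copy of $(U,V)$. Visit the nonempty intervals $I_i\cap J_t$ from left to right.
>
> 1. On entering $I_i$, set $u_i^{md}=(1-\alpha_i)u_{i-1}^{ag}+\alpha_iz_{i-1}$ and
> $$\psi_i(u)=G(u_i^{md})+\langle\nabla G(u_i^{md}),u-u_i^{md}\rangle+h(u)+\frac{L_G}{i}\|u-z_{i-1}\|^2 .$$
> 2. On $I_i\cap J_t$, let $u(\cdot)$ equal the minimizer of $\psi_i(u)+\frac\beta2\|Q_{U_t}u\|^2$ over $S(V_t)$.
> 3. On leaving $I_i$, let $z_i$ be the mean of $u(\cdot)$ over $I_i$, and set $u_i^{ag}=(1-\alpha_i)u_{i-1}^{ag}+\alpha_iz_i$.
> 4. On leaving $J_t$, let $\tilde u_t$ be the mean of $u(\cdot)$ over $J_t$, and set $e_t=Q_{U_t}\tilde u_t$. If $t<\nu$, absorb $\tilde u_t$ to obtain $(U_{t+1},V_{t+1})$.
>
> Discard the temporary state and return
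> $$u=u_\kappa^{ag},\qquad\varphi=\sum_{i=1}^\kappa|I_i|\,\psi_i(z_i),\qquad d=\frac1\nu\sum_{t=1}^\nu e_t,\qquad\sigma=\sqrt\nu\,\|d\|.$$

The minimizer in step 2 exists and is unique, because the function is closed, strongly convex and finite at $u^*\in S(V_t)$. Every run has $u_1^{md}=0$. Apart from one shared gradient call at the origin, a run therefore costs $\kappa-1$ gradient calls and $\nu-1$ product pairs.

**Lemma 2.5.** *The output of Procedure 1 satisfies $u\in S(V)$, $d\perp U$,*

$$\|Au-c\|\le\|A\|\sigma/\sqrt\nu, \tag{2.5}$$

*and*

$$f(u)\le\varphi\le f^*+\frac{2L_GR^2}{\kappa^2}+\beta\big(\langle d,u^*\rangle-\sigma^2\big). \tag{2.6}$$

*Proof.* Since $\omega_i\alpha_i=i$ and $\omega_i(1-\alpha_i)=\omega_{i-1}$, we have

$$u=\sum_i|I_i|z_i=\int_0^1u(s)\,ds=\frac1\nu\sum_t\tilde u_t .$$

Also $\tilde u_t\in S(V_t)\subseteq S(V)$ and $e_t\perp U_t\supseteq U$. This proves the first two claims.

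For $t<\nu$ we have $e_t\in U_{t+1}$ and $A\tilde u_t-c\in V_{t+1}$. Hence the vectors $e_t$ are pairwise orthogonal, and so are the residuals $A\tilde u_t-c$. In particular $\sigma^2=\nu^{-1}\sum_t\|e_t\|^2$, and Lemma 2.1 gives

$$\|Au-c\|^2=\frac1{\nu^2}\sum_t\|A\tilde u_t-c\|^2\le\frac{\|A\|^2\sigma^2}{\nu}.$$

Next, $u_i^{ag}-u_i^{md}=\alpha_i(z_i-z_{i-1})$ and $\alpha_i/2\le1/i$. By (1.2) and the convexity of $G$ and $h$,

$$f(u_i^{ag})\le(1-\alpha_i)f(u_{i-1}^{ag})+\alpha_i\psi_i(z_i),$$

where the first term on the right is absent for $i=1$. Multiplying by $\omega_i$ and summing gives $f(u)\le\varphi$.

For $s\in I_i\cap J_t$, test the optimality condition of step 2 at $u^*\in S(V_t)$. Since the linearization of $G$ lies below $G$, we obtain

$$\psi_i(u(s))+\frac{L_G}{i}\|u(s)-u^*\|^2\le f^*+\frac{L_G}{i}\|z_{i-1}-u^*\|^2+\beta\big(\langle Q_{U_t}u(s),u^*\rangle-\|Q_{U_t}u(s)\|^2\big).$$

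Integrate over $(0,1]$. The left side is convex in $u(s)$, and we apply Jensen's inequality to it on each $I_i$. The last term is concave in $u(s)$, and we apply Jensen's inequality to it on each $J_t$. As $|I_i|/i=1/\omega_\kappa$, this gives

$$\varphi\le f^*+\frac{L_G}{\omega_\kappa}\sum_i\big(\|z_{i-1}-u^*\|^2-\|z_i-u^*\|^2\big)+\frac\beta\nu\sum_t\big(\langle e_t,u^*\rangle-\|e_t\|^2\big).$$

The first sum is at most $R^2$, and (2.6) follows. ∎

### 2.4. Convergence results for AECCO problems

A run with small $\sigma$ has a small feasibility residual. A run with large $\sigma$ has a large negative term in (2.6). We form a record by combining one run of each kind.

Fix integers $k,n\ge1$, and for $j=0,1,2,\dots$ put

$$\eta=\frac{2R}{\sqrt n},\qquad k_j=\lceil2^{-j}k\rceil,\qquad n_j=\lceil2^{-j}n\rceil,\qquad\varepsilon_j=4^j\,\frac{2L_GR^2}{k^2},\qquad\beta_j=\frac{16\varepsilon_j}{\eta^2}. \tag{2.7}$$

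Within a pass, *run $j$* means Procedure 1 started from the current state with parameters $(k_j,n_j,\beta_j)$. We denote its output by $(u^j,\varphi^j,d^j,\sigma_j)$. Larger penalties are paired with shorter runs, so the cost of trying all of them is a geometric series.

> **Procedure 2. The accelerated rule for step 3 of Algorithm 1.**
>
> 1. Find the least integer $j_0\ge\log_2\max\{k,n\}$ with $\sigma_{j_0}\le\eta$.
> 2. Perform runs $j=j_0-1,j_0-2,\dots,0$, stopping at the first $j$ with $\sigma_j>\eta$. If there is no such $j$, terminate Algorithm 1 with the output $\bar u=u^0$.
> 3. Otherwise set $\lambda=\eta/\sigma_j$ and return the record
> $$m=n_{j+1},\qquad(u,\varphi)=(1-\lambda)(u^{j+1},\varphi^{j+1})+\lambda(u^j,\varphi^j),\qquad d=4(1-\lambda)d^{j+1}+\lambda d^j .$$

**Theorem 2.6.** *With the parameters (2.7) and Procedure 2, Algorithm 1 uses at most $10k$ gradient calls and $14n$ product pairs. Its output satisfies*

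$$f(\bar u)-f^*\le\frac{4L_GR^2}{k^2},\qquad\|A\bar u-c\|\le\frac{4\|A\|R}{n}.$$

*Proof.* We first check that $j_0$ exists. If $2^j\ge\max\{k,n\}$, then $k_j=n_j=1$. Such a run needs no new oracle call. It minimizes $\psi_1+\frac{\beta_j}2\|Q_U\cdot\|^2$ over $S(V)$, where $\psi_1$ is bounded below and does not depend on $j$. Since $\|p\|<\eta$, some $u'\in S(V)\cap\operatorname{dom}h$ has $\|Q_Uu'\|<\eta$. Then

$$\sigma_j^2\le\|Q_Uu'\|^2+2\big(\psi_1(u')-\inf\psi_1\big)/\beta_j,$$

which is less than $\eta^2$ for large $j$.

*Early termination.* If the algorithm stops in step 2 of Procedure 2, then $\sigma_0\le\eta$. By (2.5), the feasibility residual is at most $2\|A\|R/n$. Moreover $\langle d^0,u^*\rangle\le\sigma_0R/\sqrt n=\sigma_0\eta/2$, so (2.6) gives

$$f(u^0)-f^*\le\varepsilon_0+\beta_0\big(\sigma_0\eta/2-\sigma_0^2\big)\le\varepsilon_0+\beta_0\eta^2/16=2\varepsilon_0 .$$

Both claimed bounds hold in this case.

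*Admissibility.* Consider a record from step 3 of Procedure 2. We have $\sigma_{j+1}\le\eta<\sigma_j$ and $m=n_{j+1}\le n_j$. Lemma 2.5 and convexity give the first three conditions in (2.2). They also give

$$\|Au-c\|\le\frac{\|A\|\big((1-\lambda)\sigma_{j+1}+\lambda\sigma_j\big)}{\sqrt m}\le\frac{2\|A\|\eta}{\sqrt m}.$$

To verify (2.3), combine (2.6) for the two runs. Since $\beta_{j+1}=4\beta_j$ and $\varepsilon_j\le\varepsilon_{j+1}=\beta_j\eta^2/4$,

$$\varphi-f^*\le\beta_j\Big[\frac{\eta^2}{4}+\langle d,u^*\rangle-4(1-\lambda)\sigma_{j+1}^2-\lambda\sigma_j^2\Big].$$

Here $\lambda\sigma_j^2=\eta\sigma_j\ge\eta^2$. Thus $\varphi>f^*$ implies

$$\langle d,u^*\rangle>4(1-\lambda)\sigma_{j+1}^2+\tfrac34\eta^2, \tag{2.8}$$

and in particular $d\ne0$. On the other hand, $\sqrt m\,\|d\|\le4(1-\lambda)\sigma_{j+1}+\eta$. Using $2\eta\sigma_{j+1}\le4\sigma_{j+1}^2+\eta^2/4$, we find

$$R\sqrt{m/n}\,\|d\|=\frac\eta2\sqrt m\,\|d\|\le2(1-\lambda)\eta\sigma_{j+1}+\frac{\eta^2}{2}\le4(1-\lambda)\sigma_{j+1}^2+\tfrac34\eta^2 .$$

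Together with (2.8), this proves (2.3). All records are therefore $2\|A\|\eta$-admissible. If there is no early termination, Lemma 2.3 yields $f(\bar u)\le f^*$ and $\|A\bar u-c\|\le4\|A\|R/n$.

*Cost.* Run $j$ uses $k_j-1<2^{-j}k$ gradient calls and $n_j-1<2^{-j}n$ pairs. The runs of a pass that stops at index $j$ thus use fewer than $2^{1-j}k$ calls and $2^{1-j}n$ pairs in total.

The record of that pass has weight $m\ge2^{-j-1}n$. Including the two absorptions, the pass costs at most $4mk/n$ calls and $4m+2\le6m$ pairs. Null passes obey the same bounds.

The passes before the last have total weight at most $2n-1$. They use fewer than $8k$ calls and at most $12n-6$ pairs. The last pass uses fewer than $2k$ calls and at most $2n+2$ pairs. Adding the gradient call at the origin and the product $A^*c$ gives the stated counts. ∎

**Corollary 2.7.** *For problem (1.1) and all integers $k,n\ge1$, a pair $(w,x)\in\mathcal W\times X$ satisfying (1.5) can be found with at most $10k$ gradient calls and $14n$ product pairs. If $G$ is instead any explicitly known proper closed convex function, a $(0,2MD/n)$-solution can be found with at most $2n$ product pairs.*

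*Proof.* For $v\in\mathcal Y$ let

$$\tilde F(v)=\inf\{F(w):Bw=b+Mv\}.$$

This function is convex. By the boundedness assumption in Section 1, it is proper and closed, and the infimum is attained whenever it is finite.

For $u=(x,v)$, set

$$G(u)=G(x),\qquad h(u)=\iota_X(x)+\tilde F(v),\qquad Au=Mv-Kx,\qquad c=0,$$

where $\iota_X$ is the indicator function of $X$. Then (2.1) has the same optimal value as (1.1), and $u^*=(x^*,Kx^*/M)$ solves it. We may take $R=\sqrt2D$, and $\|A\|\le\sqrt2M$. A product pair for $A$ costs one for $K$.

Given the output $\bar u=(x,v)$, choose $w$ attaining $\tilde F(v)$. Then $G(x)+F(w)=f(\bar u)$ and $Bw-Kx-b=A\bar u$, so Theorem 2.6 gives (1.5). For the second statement, include $G$ in $h$ and apply Theorem 2.4. ∎

We add three comments.

First, if a multiplier exists, (1.3) and (1.5) give

$$|G(x)+F(w)-f^*|\le\max\Big\{\frac{8L_GD^2}{k^2},\ \frac{8MD\,D_{y^*}}{n}\Big\}.$$

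When $k=n$ and the bounds $D$ and $M$ are tight up to constants, this has the order of the lower bound in [14, Theorem 1]. No estimate of $D_{y^*}$ is used.

Second, suppose that $B=I$, $b=0$ and $F$ is $\ell$-Lipschitz. The same output then satisfies

$$G(x)+F(Kx)-f^*\le\frac{8L_GD^2}{k^2}+\frac{8\ell MD}{n},$$

although the method makes no use of $\ell$.

Third, the subproblems are more expensive than those of AADMM. Each involves $h$, a quadratic function and $O(n)$ explicit linear equations. For total variation or group lasso penalties over a box, they are second-order cone programs. We assume that they are solved exactly, and we do not bound their arithmetic cost.

## 3. Worst-case examples

All methods in this section are deterministic, and the dimension may grow with the number of oracle calls.

### 3.1. Optimality and the role of the distance bound

The lower bound $\Omega(D\sqrt{L_G/\varepsilon})$ on gradient calls is classical and already holds for unconstrained convex quadratics [10]. For products we use the chain operator and adaptive rotations of [10, 14]. Part (a) below is essentially known and is included for completeness. Part (b) explains the form of (1.4).

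**Theorem 3.1.** *Consider a method that uses at most $q$ products on instances with $B=I$, $b=0$, $\|K\|\le M$, linear $G$ and Lipschitz $F$.*

*(a) If it returns an $(\varepsilon,\delta)$-solution whenever $X$ is the ball of radius $D$ about the origin, then $q+1\ge MD/(2\delta)$.*

*(b) If, for some $\mu>0$, its primal residual is at most $\mu D_{x^*}^2$ on every instance, then for each $\Lambda>0$ there is an instance with $D_{x^*}=0$ and $D_{y^*}=\Lambda$ on which*

$$\|w-Kx\|\ge\frac{M^2D_{y^*}}{16\mu(q+1)^2}.$$

*Proof.* Let $m=q+1$ and $\mathcal X=\mathcal W=\mathcal Y=\mathbb R^{2m}$, and let $X$ be the ball of radius $D$. Fix a unit vector $a_1$ and set

$$G(x)=-\frac{M\Lambda}{2\sqrt m}\langle a_1,x\rangle,\qquad F(w)=\Lambda\|w\|.$$

For orthonormal families $a_1,\dots,a_m$ and $v_1,\dots,v_m$, define

$$K_1=\frac M2\sum_{i<m}v_i(a_i-a_{i+1})^T,\qquad K_0=K_1+\frac M2v_ma_m^T .$$

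Both operators have norm at most $M$.

We choose the families as the method runs. After seeing query $j$, choose $a_{j+1}$ and $v_j$ orthogonal to the earlier members of their families and to all query vectors so far. Answer using the first $j$ terms of the sum defining $K_1$. At the end choose $v_m$ in the same way. The terms added after step $j$ do not affect the answer to query $j$. Hence the method sees the same answers for $K_0$ and $K_1$, and returns the same pair $(w,x)$.

For $K_0$, let $y^*=\Lambda m^{-1/2}\sum_iv_i$. Then $K_0^*y^*=-\nabla G$, so for all $(w',x')$,

$$G(x')+F(w')-\langle y^*,w'-K_0x'\rangle=\Lambda\|w'\|-\langle y^*,w'\rangle\ge0 .$$

Thus $(0,0)$ is optimal and $y^*$ is a multiplier of norm $\Lambda$. If $\delta_0$ is the feasibility residual of the output for $K_0$, then $G(x)+F(w)\ge-\Lambda\delta_0$.

For $K_1$, the pair $w'=0$, $x'=Dm^{-1/2}\sum_ia_i$ is feasible and has value $-M\Lambda D/(2m)$. If $\varepsilon_1$ is the primal residual of the output for $K_1$, it follows that

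$$\varepsilon_1+\Lambda\delta_0\ge\frac{M\Lambda D}{2m}.$$

For (a), divide by $\Lambda$ and let $\Lambda\to\infty$. For (b), take $D=M\Lambda/(4\mu m)$. Then $\varepsilon_1\le\mu D^2=M\Lambda D/(4m)$, so $\delta_0\ge MD/(4m)$, which is the claim. ∎

For linear $G$, the primal bound in (1.4) holds with $\mu=O(\rho M^2/N)$, and AADMM uses $q=O(N)$ products. Part (b) shows that every method with these two properties has worst-case feasibility residual $\Omega(D_{y^*}/(\rho N))$. The multiplier term in (1.4) is therefore the cost of adapting to the true distance $D_{x^*}$.

### 3.2. The role of the subproblems

For $B=I$, AADMM accesses $F$ only through *proximal calls*. Given $\xi$ and $\tau>0$, such a call returns the minimizer of $F(w)+\frac\tau2\|w-\xi\|^2$, and we allow it to return the value of $F$ there as well. We show that the number of these calls has no bound independent of the multiplier. The proof hides new directions from past queries, as in the proximal lower bounds of [16].

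**Theorem 3.2.** *Let $q\ge1$ and $T=1+36q(q+1)$. Let $\mathcal X=\mathcal Z=\mathbb R^{2q+2}$ and $\mathcal W=\mathcal Y=\mathcal X\times\mathcal Z$. Take $X$ to be the unit ball, $G=0$, $B=I$, $b=0$ and $Kx=(x,0)$. For every method that accesses $F$ through at most $q$ proximal calls, there is a finite convex $F$ such that (1.1) has a multiplier of norm at most $T^{2^{q+1}}$ and the output is not a $(1,1)$-solution.*

*Proof.* We may assume that exactly $q$ calls are made. Regard $\mathcal X$ and $\mathcal Z$ as orthogonal subspaces of $\mathcal W$. Put $\theta_0=1/(2\sqrt{q+1})$ and $\theta_1=3\sqrt q$, so that $T=1+\theta_1^2/\theta_0^2$.

We construct orthonormal vectors $e_1,\dots,e_{q+1}$ and label each index *high* or *low*. Let $a_t=2\theta_0\sum_{i<t,\ i\text{ high}}e_i$, and define

$$p_t=\begin{cases}a_t+\theta_0e_t,\quad e_t\in\mathcal X,&t\text{ high},\\ a_t+\theta_1e_t,\quad e_t\in\mathcal Z,&t\text{ low}.\end{cases}$$

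The point $p_t$ receives the value $F_t=T^{\ell_t}$, where $\ell_t$ is the midpoint of an interval that is initially $[0,2^{q+1}]$. After a high index we keep the lower half of the interval, and after a low index the upper half. All midpoints are integers. Thus for $j>t$,

$$F_j\le F_t/T\quad\text{if $t$ is high},\qquad F_j\ge TF_t\quad\text{if $t$ is low}. \tag{3.1}$$

The points $p_t$ are linearly independent. Define $F^0(\sum_t\lambda_tp_t)=\sum_t\lambda_tF_t$ on their convex hull, and $F^0=+\infty$ elsewhere.

*Answering the calls.* At call $t$, with data $(\xi_t,\tau_t)$, choose a candidate for $e_t$ in each of $\mathcal X$ and $\mathcal Z$, orthogonal to $e_1,\dots,e_{t-1}$ and $\xi_1,\dots,\xi_t$. Restricted to the convex hull of $p_1,\dots,p_t$, the proximal problem is

$$\min_\lambda\ \sum_{i\le t}\lambda_iF_i+\frac{\tau_t}{2}\Big\|\sum_{i<t}\lambda_ip_i+\lambda_ta_t-\xi_t\Big\|^2+\frac{\tau_t\theta^2}{2}\lambda_t^2$$

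over the simplex. The label of $t$ enters only through $\theta\in\{\theta_0,\theta_1\}$.

Let $\lambda'$ and $\lambda''$ be the minimizers for $\theta_0$ and $\theta_1$. Adding their optimality inequalities gives $\lambda''_t\le\lambda'_t$. Declare $t$ high if $\tau_t\theta_0^2\lambda'_t\ge F_t$, and low otherwise. Return the corresponding minimizer $w_t$ and its value.

This answer remains correct when the later points are added. Put $\pi_j=F_j+\tau_t\langle w_t-\xi_t,p_j\rangle$, the partial derivative of the proximal objective with respect to $\lambda_j$. By the optimality conditions on a simplex, it suffices to show that $\pi_j\ge\pi_t$ for $j>t$. The vector $w_t-\xi_t$ is orthogonal to every $e_i$ with $i>t$. Hence

$$\pi_j-\pi_t=\begin{cases}F_j-F_t+\tau_t\theta_0^2\lambda'_t\ \ge\ 0,&t\text{ high},\\ F_j-F_t-\tau_t\theta_1^2\lambda''_t\ \ge\ F_j-TF_t\ \ge\ 0,&t\text{ low}.\end{cases}$$

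*The solution and its multiplier.* After the method outputs $(w,x)$, declare $q+1$ high. Choose $e_{q+1}\in\mathcal X$ orthogonal to the earlier $e_i$, to all $\xi_i$ and to $w$.

Since $p_{q+1}\in\mathcal X$ and $\|p_{q+1}\|\le1$, this point is feasible. Let

$$y^*=-\frac{F_{q+1}}{\theta_1}\sum_{t\text{ low}}e_t .$$

Checking the vertices with (3.1) shows that $F^0\ge F_{q+1}+\langle y^*,\cdot\rangle$, with equality at $p_{q+1}$. Also $K^*y^*=0$. So $f^*=F_{q+1}$, and $y^*$ is a multiplier with $\|y^*\|\le F_{q+1}\le T^{2^{q+1}}$.

*Failure of the output.* Suppose that $F^0(w)\le f^*+1$, so that $F^0(w)\le2f^*$. Write $w=\sum_t\lambda_tp_t$. Since $w\perp e_{q+1}$, we have $\lambda_{q+1}=0$. The other high points have value at least $Tf^*\ge4f^*$, so their total weight is at most $1/2$. The low points then have total weight at least $1/2$, and

$$\|w-Kx\|\ge\theta_1\Big(\sum_{t\text{ low}}\lambda_t^2\Big)^{1/2}\ge\frac{\theta_1}{2\sqrt q}>1 .$$

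Thus the output is not a $(1,1)$-solution for $F^0$.

Finally, replace $F^0$ by the finite convex function $F(\cdot)=\min_{w'}\{F^0(w')+C\|\cdot-w'\|\}$. Wherever $F^0$ has a subgradient of norm at most $C$, the function $F$ has the same value and the same subgradient. For large $C$, the answers, the optimal value and the multiplier are therefore unchanged. Since $F(w)\uparrow F^0(w)$ as $C\to\infty$, the output still fails for large $C$. ∎

Consequently, a method that succeeds whenever $D_{y^*}\le\Lambda$ needs at least $(1-o(1))\log_2\log_2\Lambda$ proximal calls, even when $\varepsilon=\delta=D=\|K\|=1$.

## 4. Conclusion

Given a bound on the distance to a solution, the two residuals of the AECCO problem have independent oracle complexities. The primal residual determines the number of gradient calls, the feasibility residual determines the number of products, and the Lagrange multiplier affects neither. The multiplier matters for methods that must adapt to the true distance, where the corresponding term of AADMM is optimal, and for the number of proximal calls.

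Our results concern oracle counts, and we make no claim about running time. We also leave open whether a method that solves linear systems involving $K$, as the non-preconditioned method of [13] does, can replace $MD$ in (1.5) by a bound on $\|Kx^*\|$.
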